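\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\alg}{\textsf{ThriftFL}}
\newcommand{\sot}{\textsf{SoteriaFL}}

\title{\bf Local Privacy Costs No Extra Bits\\ in Nonconvex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits $n$ clients, with $m$ records each, must send to an untrusted server to find an $\alpha$-stationary point of a smooth Lipschitz loss on $\R^d$ under $(\epsilon,\delta)$ local differential privacy. Let $\nu\asymp d\log(1/\delta)/(nm^2\epsilon^2)$. With an $\omega$-compressor, \sot{} reaches $\alpha^2\asymp\sqrt{(1+\omega)\nu}$, and its communication bound is at best $dn^{2/3}/\alpha^2$. Later uncompressed methods reach $\alpha^2\asymp\nu^{2/3}$ by sending $dn/\alpha^2$ real numbers. We give an algorithm that reaches every $\alpha^2\gtrsim\nu^{2/3}$ in $O(1/\alpha^2)$ rounds with
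\[
O\big(d\min\{\sqrt n,1/\alpha\}/\alpha^2\big)
\]
bits, provided $m\epsilon\gtrsim\sqrt{\log(1/\delta)}$. We prove a matching lower bound for all interactive protocols, private or not, whenever $n$ and $d$ are at least a fixed positive power of $1/\alpha$. In this range the private and non-private bit complexities therefore agree up to a constant factor. A second version of the algorithm works with any unbiased compressor, and its accuracy does not depend on $\omega$.
\end{abstract}

\section{Introduction}
Consider $n$ clients, each holding $m$ records, where record $j$ of client $i$ defines a nonconvex loss $f_{i,j}:\R^d\to\R$. A server wants to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f_i(x):=\frac1m\sum_{j=1}^mf_{i,j}(x).
\end{equation}
We call a protocol \emph{$\alpha$-accurate} if its output satisfies $\E\|\nabla f(\hat x)\|^2\le\alpha^2$. In this introduction the smoothness, the gradient bound and the initial gap are constants, $\epsilon\le\log(1/\delta)$, and $\nu\asymp d\log(1/\delta)/(nm^2\epsilon^2)$ is small.

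\subsection{Motivation: what does privacy cost in communication?}

\paragraph{Communication efficiency.}
Without privacy, \textsf{MARINA} \cite{marina} and \textsf{DASHA} \cite{dasha} compress the gradient differences of recursive estimators such as \textsf{SPIDER} \cite{spider}. They send $O(nd+\sqrt n\,d/\alpha^2)$ numbers in total. The lower bounds of \cite{spider,carmon,arjevani,huang} count oracle calls, or rounds of algorithms that use a prescribed compressor. They do not apply to clients that know their losses and may encode them freely. Lower bounds for such clients are known for convex problems \cite{korhonen,ghadiri}.

\paragraph{Privacy.}
Local differential privacy (LDP) asks that a client's messages protect each of its records, even from the server. Li, Zhao, Li and Chi \cite{soteria} combined LDP with shifted compression in \sot. Their main theorem yields accuracy $\alpha^2\asymp\sqrt{(1+\omega)\nu}$, which worsens as the compression parameter $\omega$ grows. Privatizing gradient differences improves the exponent from $1/2$ to $2/3$. This was shown for a trusted curator in \cite{arora,tran,diff2}, and for LDP by Lowy, Ghafelebashi and Razaviyayn \cite{lowy}. Those methods send uncompressed vectors.

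\begin{table}[t]
\centering\small
\caption{Guarantees for \eqref{eq:prob} up to constant factors, with $K=\min\{\sqrt n,1/\alpha\}$. Communication is the total sent by all clients. As in \cite{soteria}, one output of an $\omega$-compressor counts as $d/(1+\omega)$ reals.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcl}
\toprule
Algorithm & Best $\alpha^2$ under LDP & Communication at accuracy $\alpha$\\
\midrule
\sot\textsf{-SVRG/SAGA} \cite{soteria} & $\sqrt{(1+\omega)\nu}$ & $\big(\frac n{1+\omega}+\sqrt{n(1+\omega)}\big)\frac d{\alpha^2}\ge\frac{n^{2/3}d}{\alpha^2}$ reals\\
Private \textsf{SPIDER}, all clients \cite{lowy} & $\nu^{2/3}$ & $nd/\alpha^2$ reals\\
\textsf{MARINA} \cite{marina} & not private & $nd+\sqrt n\,d/\alpha^2$ reals\\
\midrule
\alg\textsf{-Bit} (Corollary \ref{cor:bit}) & $\nu^{2/3}$ & $Kd/\alpha^2$ bits$^{(1)}$\\
\alg\textsf{-Comp} (Corollary \ref{cor:comp}) & $\nu^{2/3}$, for every $\omega$ & $nd+Kd/\alpha^2$ reals\\
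Lower bound (Theorem \ref{thm:lower}) & any protocol & $Kd/\alpha^2$ bits$^{(2)}$\\
\bottomrule
\end{tabular}

\smallskip
$^{(1)}$Add $n$ if $m\epsilon\ll\sqrt{\log(1/\delta)}$.\qquad $^{(2)}$If $n,d\ge\alpha^{-\Omega(1)}$, or if $n\ge8$ and $d\ge\tilde\Omega(\alpha^{-2})$.
\end{table}

\paragraph{Goal.}
For mean estimation, the trade-off between privacy, accuracy and communication is well understood \cite{trilemma,amplify}. Li et al.\ \cite{soteria} asked for its counterpart in nonconvex learning. We address the following form of their question.
\begin{center}
\emph{How many bits does an LDP protocol need in order to be $\alpha$-accurate,\\ and is this more than a non-private protocol needs?}
\end{center}

\subsection{Our contributions}
\begin{enumerate}
\item We give a framework, \alg, that is private and $\alpha$-accurate for every $\alpha^2\gtrsim\nu^{2/3}$ (Theorems \ref{thm:privacy} and \ref{thm:utility}). Its assumptions on the losses are those of \cite{soteria}. It uses two new devices. It restarts the privacy noise and the compression error on different time scales, and it attenuates the replies of frequently sampled clients.
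\item With one-bit replies it sends $O(Kd/\alpha^2)$ bits, where $K=\min\{\sqrt n,1/\alpha\}$. At equal accuracy this improves the bound of \cite{lowy} by a factor of at least $\sqrt n$. It improves that of \sot{} by at least $n^{1/6}$, however $\omega$ is tuned. The framework also accepts any unbiased compressor, with no loss of accuracy.
\item We prove that every protocol needs $\Omega(Kd/\alpha^2)$ bits (Theorem \ref{thm:lower}). The hard losses have bounded gradients, and the dimension may be an arbitrarily small power of $1/\alpha$.
\end{enumerate}
Table \ref{tab} compares the results. Our communication bounds hide no logarithmic factors. To our knowledge they are the first matching bounds on the bit complexity of \eqref{eq:prob} under LDP. The accuracy floor $\nu^{2/3}$ is that of \cite{lowy}, and we make no claim that it is optimal. With a trusted curator, smaller errors are possible in low dimension \cite{luw}.

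\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and operator norms for higher derivatives. Logarithms are natural.

\paragraph{Protocols and compression.}
The server and the clients share public randomness, and clients also have private randomness. At each step, the transcript and the public randomness determine either the output or the client that sends the next bit. That bit may depend arbitrarily on the client's data, the transcript and the randomness. Following \cite{soteria}, we count only what clients send. A record may be any loss satisfying the assumptions below.

\begin{definition}[Compression operator]\label{def:comp}
A random map $\mathcal C:\R^d\to\R^d$ is an $\omega$-compressor if $\E\,\mathcal C(z)=z$ and $\E\|\mathcal C(z)-z\|^2\le\omega\|z\|^2$ for all $z$.
\end{definition}

\paragraph{Local differential privacy.}
We use the record-level notion of \cite{soteria,lowy}.
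\begin{definition}[LDP]
A protocol is $(\epsilon,\delta)$-LDP if its transcripts $\Pi,\Pi'$ on any two inputs that differ in one record of one client satisfy $\PP(\Pi\in A)\le e^\epsilon\,\PP(\Pi'\in A)+\delta$ for all events $A$. The transcript includes the public randomness.
\end{definition}
A mechanism is $\rho$-zCDP if, for every $\lambda>1$, the R\'enyi divergence of order $\lambda$ between its outputs on such inputs is at most $\rho\lambda$.
\begin{proposition}[\cite{bun}]\label{prop:zcdp}
Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. An $(\epsilon_0,0)$-DP mechanism is $\epsilon_0^2/2$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{proposition}
For $\epsilon>0$ and $\delta\in(0,1)$ we set
\[
\rho:=\frac{\epsilon^2}{4(\epsilon+\log(1/\delta))},\qquad \nu:=\frac d{nm^2\rho}.
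\]
A $\rho$-zCDP transcript is then $(\epsilon,\delta)$-LDP.

\paragraph{Assumptions about the functions.}
The parameters $L,G,\Delta>0$ and the point $x^0$ are public.
\begin{assumption}[Smoothness]\label{as:L}
Every $\nabla f_{i,j}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:G}
$\|\nabla f_{i,j}(x)\|\le G$ for all $i,j,x$.
\end{assumption}
An instance is \emph{admissible} if both assumptions hold and $f(x^0)-\inf f\le\Delta$. Any output is $G$-accurate, so we take $0<\alpha\le G$ and define
\[
K:=\min\Big\{\sqrt n,\frac G\alpha\Big\},\qquad T_\alpha:=\frac{L\Delta}{\alpha^2},\qquad S:=T_\alpha+\frac G\alpha .
\]

\section{Warm-up: One Private Bit}\label{sec:warm}
Suppose a client has one vector $h_j$ per record, with $\|h_j\|\le R$, and let $\bar h$ be their mean. Let $a\in(0,1]$ and $u\sim\mathcal N(0,I_d)$ be public. The client sends a random sign $\xi\in\{\pm1\}$, and the server forms $\hat h$, where
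\begin{equation}\label{eq:bit}
\PP(\xi=1\mid u)=\frac12+\frac{\sqrt a}{4m}\sum_{j=1}^m\frac{\|h_j\|}R\operatorname{sign}\langle u,h_j\rangle,
\qquad \hat h:=\sqrt{2\pi/a}\,R\,\xi\,u .
\end{equation}
This is a public-coin form of the randomizer of Duchi, Jordan and Wainwright \cite{djw}, averaged over records. One-bit private reports with public coins appear in \cite{bs15}.

\begin{lemma}\label{lem:bit}
We have $\E\hat h=\bar h$ and $\E\|\hat h\|^2=2\pi dR^2/a$. For each $u$, the bit is $(2a/m^2)$-zCDP.
\end{lemma}

\paragraph{Why a direct use falls short.}
Here is an informal count. Suppose the server computes a fresh private gradient every $q$ steps and uses these bits to estimate gradient differences in between. The differences cost about $dq$ bits per step. At the best private accuracy, fresh gradients are affordable only if $q\gtrsim G/\alpha$. When $\sqrt n\ll G/\alpha$, however, the target of $d\sqrt n$ bits per step requires $q\lesssim\sqrt n$. In addition, random sampling gives clients unequal loads, and a cap on the load would bias the estimate. The next section removes both obstacles.

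\section{\alg: A Private Framework with Three Time Scales}
\subsection{The framework}
Algorithm \ref{alg} uses a private \emph{encoder} with parameters $(V,P,W)$ and an unbiased \emph{quantizer} $\cQ$. Both are specified in Assumption \ref{as:gen}. Set
\begin{gather*}
\beta=\frac\alpha{24},\qquad T=\Big\lceil\frac{L\Delta}{\beta^2}\Big\rceil,\qquad q=\Big\lceil\min\Big\{\sqrt n,\frac G\beta\Big\}\Big\rceil,\qquad M=\Big\lceil\frac G{\beta q}\Big\rceil,\\
a_0=\min\Big\{1,\frac\rho{4P}\Big\},\qquad b=\Big\lceil\frac{eV}{a_0}\Big\rceil,\qquad N=bq(2T+q).
\end{gather*}

The subroutine $\textsf{Poll}(h_{i,j};R,k)$ returns the average of $k$ \emph{calls}. In a call, a client $i$ is drawn uniformly and independently using public randomness. If it has been called $\ell$ times before in the whole run, it encodes $(h_{i,j})_{j\in[m]}$ with radius $R$ and attenuation
\begin{equation}\label{eq:att}
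a=a_0(1+n/N)^{-\ell}.
\end{equation}
Every reply is unbiased, and a client's total privacy loss is bounded however often it is drawn. The calls of one poll run in parallel.

\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0$; shifts $s_i=0$, each known to client $i$ and the server
\FOR{$t=0,\dots,T-1$}
\IF{$q\nmid t$}
\STATE $v^t=v^{t-1}+\textsf{Poll}\big(\nabla f_{i,j}(x^t)-\nabla f_{i,j}(x^{t-1});\,\beta,\,bq\big)$
\ELSIF{$\sqrt n\ge G/\beta$}
\STATE $v^t=\textsf{Poll}\big(\nabla f_{i,j}(x^t);\,G,\,bq^2\big)$
\ELSE
\STATE Each client updates its tracker using fresh private noise:
\[
g_i^t=\begin{cases}\nabla f_i(x^t)+\mathcal N\big(0,\frac{n\beta^2}dI\big)&\text{if }qM\mid t,\\[2pt]
g_i^{t-q}+\nabla f_i(x^t)-\nabla f_i(x^{t-q})+\mathcal N\big(0,\frac{n\beta^2}{dM}I\big)&\text{otherwise.}\end{cases}
\]
\STATE Each client sends $\cQ(g_i^t-s_i)$, which is added to $s_i$. At $t=0$ this is done $\lceil G/(\sqrt n\beta)\rceil$ times.
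\STATE $v^t=\frac1n\sum_is_i$
\ENDIF
\STATE Broadcast an integer vector $z^t$ nearest to $\sqrt d\,v^t/\|v^t\|$ (with $z^t=0$ if $v^t=0$).
\STATE $x^{t+1}=x^t-\frac{2\beta}{3L\sqrt d}\,z^t$
\ENDFOR
\STATE Output $\hat x=x^{\hat t}$, with $\hat t$ uniform on $\{t<T:\|v^t\|\le\frac2T\sum_{t'<T}\|v^{t'}\|\}$.
\end{algorithmic}
\end{algorithm}

When $\sqrt n<G/\beta$ there are three time scales. Sampled clients report differences at every step. Every $q\approx\sqrt n$ steps, the server discards its accumulated polling error and resynchronizes with the trackers. The trackers restart only every $qM\approx G/\beta$ steps. Most resynchronizations thus pay in privacy only for a gradient difference. Each tracker is a private \textsf{SPIDER} estimator \cite{arora,lowy} on a subsequence of the iterates. It is transmitted by the shifted compression of \cite{diana}, as in \sot. The normalized step comes from \cite{spider}.

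\subsection{Generic assumption and unified theory}
\begin{assumption}[Encoder and quantizer]\label{as:gen}
Both use fresh randomness each time, and their costs are measured in a common unit.
\begin{enumerate}
\item[(a)] Given public $R>0$ and $a\in(0,1]$, and vectors $h_1,\dots,h_m$ of norm at most $R$, the encoder sends a message of cost at most $W$. For each value of the public randomness, the message is $aP$-zCDP under replacement of one $h_j$. The server decodes $\hat h$ with $\E\hat h=\frac1m\sum_jh_j$ and $\E\|\hat h\|^2\le VR^2/a$. The parameters satisfy $V\ge1$, $VW\le8d$ and $VP\le4\pi d/m^2$.
\item[(b)] The quantizer satisfies $\E\cQ(z)=z$ and $\E\|\cQ(z)-z\|^2\le\|z\|^2/72+n\beta^2/2$. Sending $\cQ(z)$ costs $O\big(d+d\|z\|/(\sqrt n\beta)\big)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Privacy for \alg]\label{thm:privacy}
There is an absolute constant $C_0$ such that, under Assumptions \ref{as:L}--\ref{as:gen}, Algorithm \ref{alg} is $(\epsilon,\delta)$-LDP whenever $\alpha\ge\alpha_\star$, where
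\[
\alpha_\star^2:=C_0\big((GL\Delta\,\nu)^{2/3}+G^2\nu\big).
\]
\end{theorem}

\begin{theorem}[Utility and communication for \alg]\label{thm:utility}
Under Assumption \ref{as:gen}, Algorithm \ref{alg} is $\alpha$-accurate on every admissible instance. It uses $O(1+T_\alpha)$ rounds, and each broadcast has $O(d)$ bits. The expected total cost of the clients' messages is
\[
O\big(dKS\cdot\max\{1,P/\rho\}\big).
\]
\end{theorem}
The guarantee of \cite{soteria} concerns a uniformly random iterate. Ours concerns a random iterate that the server selects from the transcript, at no cost in privacy or communication.

\section{Two Algorithms within the \alg{} Framework}\label{sec:algs}
\alg\textsf{-Bit} uses the encoder \eqref{eq:bit}. Its quantizer rounds each coordinate, randomly and without bias, to an adjacent multiple of $\beta\sqrt{n/d}$ (compare \cite{qsgd}). The resulting integers are sent in signed unary code.

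\alg\textsf{-Comp} uses an arbitrary $\omega$-compressor as a black box. Its encoder draws one vector $g=\bar h+\mathcal N(0,\frac{R^2}{ad}I)$ and sends $\lceil1+\omega\rceil$ independent compressions of $g$, which the server averages. Its quantizer averages $\lceil72(1+\omega)\rceil$ independent compressions. Each compression counts as $d/(1+\omega)$ reals.

\begin{lemma}\label{lem:inst}
Assumption \ref{as:gen} holds for \alg\textsf{-Bit} with $(V,P,W)=(2\pi d,\,2/m^2,\,1)$, with cost in bits. It holds for \alg\textsf{-Comp} with $(V,P,W)=(4,\,2d/m^2,\,2d)$, with cost in reals.
\end{lemma}

\begin{corollary}[\alg\textsf{-Bit}]\label{cor:bit}
For $\alpha_\star\le\alpha\le G$, \alg\textsf{-Bit} is $(\epsilon,\delta)$-LDP and is $\alpha$-accurate on admissible instances. If $m^2\rho\ge1$, the expected number of bits sent by the clients is
\[
O\Big(d\,\min\Big\{\sqrt n,\frac G\alpha\Big\}\Big(\frac{L\Delta}{\alpha^2}+\frac G\alpha\Big)\Big).
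\]
Otherwise the same bound holds with an additional $O(n)$.
\end{corollary}

\begin{corollary}[\alg\textsf{-Comp}]\label{cor:comp}
For $\alpha_\star\le\alpha\le G$ and every $\omega$-compressor, \alg\textsf{-Comp} is $(\epsilon,\delta)$-LDP and is $\alpha$-accurate on admissible instances. The clients send $O(dKS+nd)$ reals. The term $nd$ can be dropped if $m^2\rho\ge d$.
\end{corollary}

The condition $\alpha\ge\alpha_\star$ implies $dKS=O(nm^2\rho)$. An average client of \alg\textsf{-Bit} therefore sends $O(1+m^2\rho)$ bits over the entire run, whatever the dimension.

\section{A Matching Lower Bound}
\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $n\ge8$, $m\ge1$ and $C_\gamma\le G/\alpha\le T_\alpha/C_\gamma$. Suppose that
\[
\text{(a)}\ \ \min\{K,d\}\ge T_\alpha^\gamma,\qquad\text{or}\qquad\text{(b)}\ \ d\ge T_\alpha\log(2d)\ \text{ and }\ L\Delta\le G^2 .
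\]
Then every protocol that is $\alpha$-accurate on all admissible instances sends at least $dKT_\alpha/C_\gamma$ bits in expectation on one of them.
\end{theorem}

Under these hypotheses $S=O(T_\alpha)$, so Corollary \ref{cor:bit} gives our main conclusion.

\begin{corollary}[Optimal communication under LDP]
Assume the hypotheses of Theorem \ref{thm:lower}, $m^2\rho\ge1$ and $\alpha\ge\alpha_\star$. The smallest worst-case expected number of bits of an $\alpha$-accurate protocol is
\[
\Theta_\gamma\Big(d\,\min\Big\{\sqrt n,\frac G\alpha\Big\}\frac{L\Delta}{\alpha^2}\Big),
\]
both with and without the $(\epsilon,\delta)$-LDP constraint.
\end{corollary}

The proof hides a chain of about $T_\alpha/K$ short keys. To pass from one key to the next, the clients must approximate a sum of about $K^2$ independent vectors of dimension about $d/2$. This takes $\Omega(dK^2)$ bits. All links reuse the same coordinates for the sum, and a positional counter records the progress in the remaining coordinates. Every approximate stationary point reveals the last key.

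Several ingredients come from earlier work. Chains of smooth gates and smooth progress indicators appear in \cite{carmon,arjevani}, and codes are used to embed hidden paths in \cite{br}. Our communication game is a form of pointer chasing \cite{nw}. We hide the keys with the $\ell_\infty$ gap argument of \cite{bjks}, and we bound densities of sums through Young's inequality as in \cite{bc}.

\section{Conclusion}
Down to the best accuracy known for LDP protocols without compression, nonconvex federated learning can be made private with the optimal non-private number of bits, in the parameter range stated above. Theorem \ref{thm:lower} leaves out some regimes, such as fixed $d$ with $\alpha\to0$. We have also not optimized local computation.

\appendix
\section*{Appendix}
Appendices \ref{app:priv}, \ref{app:util} and \ref{app:lower} prove Theorems \ref{thm:privacy}, \ref{thm:utility} and \ref{thm:lower}. Appendix \ref{app:inst} proves the statements of Sections \ref{sec:warm} and \ref{sec:algs}.

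\section{Proof of Theorem \ref{thm:privacy}}\label{app:priv}
If $v^t\ne0$, then $z^t/\sqrt d$ is within $1/2$ of $v^t/\|v^t\|$. Hence, on every run,
\begin{equation}\label{eq:step}
\|x^{t+1}-x^t\|\le\frac\beta L,\qquad\langle v^t,x^t-x^{t+1}\rangle\ge\frac\beta{3L}\|v^t\| .
\end{equation}
In particular the radii used in the polls are valid. The number of calls is at most $bqT+bq^2(T/q+1)=N$. Since $q=O(K)$ and $T+q=O(S)$, we have
\begin{equation}\label{eq:N}
N=O(VKS/a_0).
\end{equation}
For $C_0\ge1$, the hypothesis $\alpha\ge\alpha_\star$ gives
\begin{equation}\label{eq:budget}
\frac{dKS}{nm^2}\le\frac{dGS}{\alpha nm^2}=\rho\nu\Big(\frac{GL\Delta}{\alpha^3}+\frac{G^2}{\alpha^2}\Big)\le\frac{2\rho}{C_0}.
\end{equation}

Fix a client $i$, the data of the other clients, and the public randomness. This fixes the schedule of calls and all attenuations. Add the trackers $g_i^t$ to the transcript. The records of client $i$ then enter only through its encoder messages and its tracker updates, and everything else is post-processing.

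\paragraph{Encoder messages.}
By \eqref{eq:att}, \eqref{eq:N} and $VP=O(d/m^2)$, their zCDP parameters sum to at most
\[
a_0P\sum_{\ell\ge0}(1+n/N)^{-\ell}=a_0P\Big(1+\frac Nn\Big)\le\frac\rho4+O\Big(\frac{dKS}{nm^2}\Big).
\]

\paragraph{Tracker updates.}
These occur only if $\sqrt n<G/\beta$, in which case $G/\beta\le qM\le3G/\beta$. There are at most $1+T\beta/G$ restarts, each of sensitivity $2G/m$. There are at most $T/q$ other updates, each of sensitivity $2q\beta/m$ by \eqref{eq:step}. Their parameters sum to at most
\[
\frac{2d}{nm^2}\Big[\Big(1+\frac{T\beta}G\Big)\frac{G^2}{\beta^2}+TqM\Big]=O\Big(\frac{dGS}{\alpha nm^2}\Big).
\]

By \eqref{eq:budget}, the total is at most $\rho$ when $C_0$ is large. Proposition \ref{prop:zcdp} gives $(\epsilon,\delta)$-DP for each value of the public randomness, and averaging over it finishes the proof.\qed

\section{Proof of Theorem \ref{thm:utility}}\label{app:util}
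Write $e^t=v^t-\nabla f(x^t)$ and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.
\begin{lemma}\label{lem:err}
For all $t$, $\E\|e^t\|^2\le4\beta^2$. The quantizer messages have expected total cost $O(dKS)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
Smoothness and \eqref{eq:step} give
\[
f(x^{t+1})\le f(x^t)-\frac\beta L\Big(\frac{\|v^t\|}3-\|e^t\|-\frac\beta2\Big).
\]
Sum over $t$ and use $T\ge L\Delta/\beta^2$. On every run,
\[
\|v^{\hat t}\|\le\frac2T\sum_t\|v^t\|\le9\beta+\frac6T\sum_t\|e^t\|.
\]
Thus $\|v^{\hat t}\|_{L^2}\le21\beta$ by Lemma \ref{lem:err}. The index $\hat t$ is uniform on a set of at least $T/2$ elements, so $\E\|e^{\hat t}\|^2\le\frac2T\sum_t\E\|e^t\|^2\le8\beta^2$. Therefore $\|\nabla f(\hat x)\|_{L^2}\le24\beta=\alpha$.

Each iteration takes one round. Since $\|z^t\|_1\le3d/2$, the unary code of $z^t$ has $O(d)$ bits. The calls cost at most $WN=O(dKS/a_0)$ by \eqref{eq:N}, and Lemma \ref{lem:err} bounds the remaining cost.
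\end{proof}

\subsection{Proof of Lemma \ref{lem:err}}
\paragraph{Polls.}
Given the past, a call has mean $\frac1{nm}\sum_{i,j}h_{i,j}$, because the client is uniform and the encoder is unbiased at every attenuation. The errors of the calls are therefore martingale differences. The number $\ell$ of earlier calls to the sampled client is binomial, with at most $N$ trials and success probability $1/n$. Hence
\[
\E[1/a]=a_0^{-1}\,\E(1+n/N)^\ell\le a_0^{-1}(1+1/N)^N\le e/a_0 .
\]
As $R$ is deterministic, each call has mean squared error at most $eVR^2/a_0\le bR^2$. A poll of differences thus has mean squared error at most $\beta^2/q$. For a poll of gradients the bound is $G^2/q^2\le\beta^2$.

\paragraph{Trackers.}
Suppose $\sqrt n<G/\beta$, and let $q\mid t$. The vector $\zeta_i^t=g_i^t-\nabla f_i(x^t)$ is the sum of the Gaussian vectors added since the last restart. So $\E\|\zeta_i^t\|^2\le2n\beta^2$ and $\E\|\frac1n\sum_i\zeta_i^t\|^2\le2\beta^2$. For $t\ge q$,
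\[
\|g_i^t-g_i^{t-q}\|_{L^2}\le q\beta+2\sqrt{2n}\,\beta\le5\sqrt n\beta .
\]

We claim that $\E\|s_i-g_i^t\|^2\le n\beta^2$ after the shift update. At $t=0$ we have $\E\|g_i^0\|^2\le2G^2$. After $j$ repetitions, Assumption \ref{as:gen}(b) bounds the mean squared error by $2G^2\,72^{-j}+\frac{36}{71}n\beta^2$. This is at most $n\beta^2$ for $j=\lceil G/(\sqrt n\beta)\rceil$. By the geometric decay, these repetitions have expected cost $O(dG/(\sqrt n\beta))$ per client.

For $t\ge q$, induction shows that the input of $\cQ$ has $L^2$ norm at most $6\sqrt n\beta$. The new mean squared error is at most $(\frac{36}{72}+\frac12)n\beta^2=n\beta^2$, which proves the claim. The expected cost of this update is $O(d)$ per client. As $\sqrt n\le24K$, the total cost is $O(d\sqrt nG/\beta+ndT/q)=O(dKS)$.

Given everything before the last application of $\cQ$, the vectors $s_i-g_i^t$ are independent and centered. Hence $\E\|e^t\|^2\le2\beta^2+\beta^2$.

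\paragraph{Conclusion.}
In both regimes $\E\|e^t\|^2\le3\beta^2$ when $q\mid t$. At any other time, $e^t$ is the error at the last such time plus fewer than $q$ errors of difference polls. These terms are orthogonal in $L^2$, so $\E\|e^t\|^2\le4\beta^2$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The notation of this appendix is independent of that of Algorithm \ref{alg}. By translation, assume $x^0=0$.

\paragraph{A communication game.}
Fix positive integers $p,N,Q,k$ and $M\ge2$, and put $r=1/500$. A maximal $1/100$-separated subset $\cK$ of the unit ball of $\R^k$ has at least $100^k$ points, by comparing volumes. Likewise, choose a $1/100$-separated set $\cK_0$ of exactly $M$ points in the unit ball of $\R^{k_0}$, where $k_0=\lceil\log M\rceil$. Fix $\kappa_0\in\cK_0$. Let $\operatorname{rd}(z)$ be a nearest point to $z$ in $(r/\sqrt k)\mathbb Z^k$, so that $\|\operatorname{rd}(z)-z\|\le r/2$.

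The \emph{secret} of stage $s\in[N]$ is $\Xi_s=(Y_{s,1},\dots,Y_{s,p},\theta_s,\kappa_s)$. All components of all secrets are independent. Each $Y_{s,i}$ is uniform on the cube $[-k^{-1/2},k^{-1/2}]^k$, $\theta_s$ is uniform on $\cK$, and the key $\kappa_s$ is uniform on $\cK_0$. Put
\[
y_s=\frac1{\sqrt p}\sum_{i=1}^pY_{s,i},\qquad Y_{s,0}=\operatorname{rd}(\theta_s-y_s)\,\mathbf 1\{\|y_s\|\le3\}.
\]

There are $p+4$ players. Their tables are indexed by $s\in[N]$ and by $\kappa\in\cK_0$ or $\theta\in\cK$. The entries are first drawn independently of each other and of the secrets:
\begin{itemize}
\item Player $i\in\{0,\dots,p\}$ holds $Z_i(s,\kappa)$, distributed as $Y_{1,i}$.
\item Player $X$ holds $X(s,\theta)$, uniform on $\cK_0$.
\item Players $U_1,U_2$ hold the two coordinates of the entry $(U_1,U_2)(s,\kappa)$. This entry is a uniform endpoint of a uniform edge of the staircase $(0,0),(\frac1Q,0),(\frac1Q,\frac1Q),\dots,(1,1)$, which has $2Q$ edges.
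\end{itemize}
Then, for each stage $s$, we \emph{plant} the secret by overwriting entries:
\[
(\mathrm a_s)\ Z_i(s,\kappa_{s-1})\leftarrow Y_{s,i}\ \ (0\le i\le p),\qquad
(\mathrm b_s)\ X(s,\theta_s)\leftarrow\kappa_s,\qquad
(\mathrm c_s)\ (U_1,U_2)(s,\kappa_s)\leftarrow(1,0).
\]

Let $\mathcal E$ be the event that $\|p^{-1/2}\sum_{i=1}^pZ_i(s,\kappa)\|\le3$ for all $s,\kappa$. The coordinates of $\sqrt k\,y_s$ are independent and $1$-subgaussian, so $\E e^{k\|y_s\|^2/4}\le2^{k/2}$. Consequently
\begin{equation}\label{eq:tail}
\PP(\|y_s\|>3)\le e^{-k},\qquad\PP(\mathcal E^c)\le NMe^{-k}.
\end{equation}

\begin{lemma}[The last key is hard to find]\label{lem:game}
Let $B=Npk$ and $\eta=(p+1)\sqrt{B/M}+6\sqrt Q\,(B/M)^{1/4}$. A protocol in which the players send at most $B$ bits outputs $\kappa_N$ with probability at most $1/M+(N+1)(\eta+4Be^{-k/3})$.
\end{lemma}

\begin{lemma}[Stationary points reveal the last key]\label{lem:embed}
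For every integer $H\ge1$ there is a constant $C$ with the following property. Let $J\ge2$ and $N=J^H$. There are an integer $Q\le CJ$, independent of $p,k,M$, and a function $\tilde F$ of $k+HJ(1+k_0)$ variables such that:
\begin{enumerate}
\item[(i)] $\tilde F$ is a sum of $p+4$ smooth functions, each determined by one player's table.
\item[(ii)] The functions of players $1,\dots,p$ have gradient and Hessian bounded by $C/\sqrt p$. The other four have gradient and Hessian bounded by $CJ^2$. If $H=1$, these last bounds improve to $C\sqrt J$ for the gradient and $C$ for the Hessian.
\item[(iii)] On $\mathcal E$, we have $\tilde F(0)-\inf\tilde F\le CN$, and a fixed decoder recovers $\kappa_N$ from every $x$ with $\|\nabla\tilde F(x)\|<r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $H=\lceil2/\gamma\rceil$ in case (a) and $H=1$ in case (b). Set
\[
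k=\lfloor d/2\rfloor,\qquad M=d^{C_1},\qquad p=\lceil cK^2\rceil,\qquad J=\big\lfloor(cT_\alpha/K)^{1/H}\big\rfloor,\qquad N=J^H .
\]
We choose the integer $C_1$ large, then $c$ small, then $C_\gamma$ large, all depending only on $\gamma$. The hypotheses make $d$, $G/\alpha$ and $T_\alpha/K$ as large as we wish. In particular $J\ge2$, $N\ge2^{-H}cT_\alpha/K$ and $p\le n/2$.

In both cases $K\le T_\alpha\le d^{1/\gamma}$. Thus $N,p,Q,B$ are bounded by a power of $d$ that depends only on $\gamma$. For large $C_1$ and $d$, the bound of Lemma \ref{lem:game} is at most $1/4$, and $\PP(\mathcal E^c)\le1/16$. Moreover $HJ(1+k_0)\le d/2$, because $J\le\sqrt d$ in case (a) and $J\le cd/\log(2d)$ in case (b). So we may regard $\tilde F$ as a function on $\R^d$.

Assign $\lfloor n/(2p)\rfloor$ clients to each of the players $1,\dots,p$, and $\lfloor n/8\rfloor$ clients to each of the other four. The remaining clients get the zero loss. If a player has $n'$ clients and function $F'$, give every record of these clients the loss
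\[
x\mapsto\frac n{n'}\cdot\frac{8\alpha R}r\,F'(x/R),\qquad R:=C_2\,\alpha K/L .
\]
Then $f(x)=\frac{8\alpha R}r\tilde F(x/R)$. The factor $n/n'$ is at most $4p$ for players $1,\dots,p$ and at most $16$ for the others.

In case (a) we have $J^2\le c^{2/H}K$. All record gradients are $O(\alpha(\sqrt p+J^2))$, and all Hessians are $O(\alpha K/R)$. In case (b) we have $\sqrt J\le\sqrt c\,G/\alpha$. The gradients are $O(\alpha(\sqrt p+\sqrt J))$, and the Hessians are again $O(\alpha K/R)$. The implied constants depend only on $H$. So Assumption \ref{as:L} holds for a suitable $C_2=C_2(H)$. Assumption \ref{as:G} holds when $c$ is small and $G/\alpha$ is large. On $\mathcal E$ the initial gap is $O(\alpha RN)=O(c\Delta)$, so the instance is admissible for small $c$.

Suppose an $\alpha$-accurate protocol sends at most $B/8$ bits in expectation on every admissible instance. The players simulate it for $B$ bits and apply the decoder to $\hat x/R$. They find $\kappa_N$ unless $\mathcal E$ fails, the simulation is cut off, or $\|\nabla f(\hat x)\|\ge4\alpha$. By Markov's inequality they succeed with probability at least $1-\frac1{16}-\frac18-\frac1{16}=\frac34$. This contradicts Lemma \ref{lem:game}. Finally, $B/8=Npk/8=\Omega_\gamma(dKT_\alpha)$.
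\end{proof}

\subsection{Proof of Lemma \ref{lem:game}}
We begin with a single stage. We use the sharp Young inequality \cite{beckner,bl}: for $p\ge2$, $t=p/(p-1)$ and $h_1,\dots,h_p\in L^t(\R^k)$,
\begin{equation}\label{eq:young}
\|h_1*\dots*h_p\|_\infty\le(t^{p-1}/p)^{k/2}\prod_i\|h_i\|_t\le(e/p)^{k/2}\prod_i\|h_i\|_t .
\end{equation}

\begin{lemma}\label{lem:one}
Let players $0,\dots,p$ hold $Y_{s,0},\dots,Y_{s,p}$. If a randomized protocol sends $pk$ bits and outputs a list of at most $D$ points of $\cK$, then the list contains $\theta_s$ with probability at most $(D+1)e^{-k}$.
\end{lemma}
\begin{proof}
Fix the coins and drop the index $s$. Let $v=(2/\sqrt k)^k$ be the volume of the cube. Restrict the law of $(Y_1,\dots,Y_p)$ to a product set of probability $\mu$, without normalizing. By \eqref{eq:young} applied to indicator functions, the induced measure of $y$ has density at most $e^{k/2}\mu^{1-1/p}/v$. This also holds trivially for $p=1$.

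When $\|y\|\le3$, the rounding cell of $Y_0$ lies in the ball of radius $5$. Fix such a value $z$ as the input of player $0$. The protocol then partitions the other inputs into at most $2^{pk}$ product sets, each with its own list. Their probabilities $\mu_\pi$ under the uniform law satisfy $\sum_\pi\mu_\pi^{1-1/p}\le2^k$, by H\"older's inequality.

For a fixed value of $\theta$, the event $\operatorname{rd}(\theta-y)=z$ confines $y$ to a set with the volume of one cell. Recall that $\theta$ is independent of $(Y_1,\dots,Y_p)$. Sum over the listed values of $\theta$, the product sets and $z$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so
\[
\PP(\theta\text{ is listed},\ \|y\|\le3)\le\frac D{100^k}\cdot\frac{e^{k/2}2^k}v\cdot5^k\Big(\frac{2\pi e}k\Big)^{k/2}=D\Big(\frac{5e\sqrt{2\pi}}{100}\Big)^k\le De^{-k}.
\]
Adding \eqref{eq:tail} finishes the proof.
\end{proof}

We now prove Lemma \ref{lem:game}. We may assume that the protocol is deterministic and sends exactly $B$ bits. Let $\Pi_s$ be its first $spk$ bits, and let $\Xi$ denote all the secrets. Let $\PP_s$ be the law obtained by performing only the plantings of stages $1,\dots,s-1$ together with $(\mathrm a_s)$. Let $\PP_{N+1}$ be the true law. Under $\PP_s$, the pair $(\kappa_s,\Xi_{>s})$ is independent of the tables and of the remaining secret variables.

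The \emph{effect} of a planting on $\PP_s$ is the total variation distance between the laws of $(\Xi,\Pi_s)$ with and without that planting. Let $\varepsilon_s$ be the effect of $(\mathrm b_s)$, and put $\varepsilon_0=0$.

\paragraph{Step 1: effects add.}
Regard $U_1,U_2$ as one party, and every other player as a party. Given $\Xi$, the parties' tables are independent. The inputs that produce a given prefix $\pi$ form a product set, so $\PP_s(\Pi_s=\pi\mid\Xi)$ has one factor per party. Planting in one party's table multiplies that factor by some $\varrho\ge0$, and its effect is $\E_s(1-\varrho)_+$. Since $(1-\prod_i\varrho_i)_+\le\sum_i(1-\varrho_i)_+$, the joint effect of plantings at distinct parties is at most the sum of their effects.

\paragraph{Step 2: the effect of $(\mathrm a_{s+1})$ at player $i$ is at most $\sqrt{B/M}$.}
In this step and the next, condition on the secret variables other than $\kappa_s$ and $\Xi_{>s}$. Under $\PP_s$, each entry $Z_i(s+1,\kappa)$ is independent of all other entries and has the law of $Y_{s+1,i}$. Overwriting it with a value is therefore the same as conditioning on that value. By Pinsker's inequality, the effect is at most
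\[
\frac1M\sum_\kappa\sqrt{I\big(\Pi_s;Z_i(s+1,\kappa)\big)}.
\]
By independence, these mutual informations sum to at most $B$. The claim follows by concavity.

\paragraph{Step 3: the effect of $(\mathrm c_s)$ is at most $6\sqrt Q(B/M)^{1/4}$.}
This step follows \cite{bjks}. Let $I_\kappa$ be the mutual information between $\Pi_s$ and the endpoint chosen at $(s,\kappa)$, conditional on all chosen edges. Then $\sum_\kappa I_\kappa\le B$.

Fix $\kappa$ and the edges of all other entries. Let $\mu_{x,x'}$ be the law of $\Pi_s$ when entry $(s,\kappa)$ is set to $(x,x')$. Along an edge only one coordinate varies, so the tables of $U_1$ and $U_2$ are now independent. Hence $\mu_{x,x'}(\pi)=\phi_x(\pi)\phi'_{x'}(\pi)$ for some nonnegative functions.

Let $\ell_\kappa$ be the sum of the total variation distances between consecutive laws along the staircase. A fair bit that selects between two laws at distance $\tau$ has mutual information at least $\tau^2/2$ with the sample. The edge at $(s,\kappa)$ is uniform, so $\E\ell_\kappa\le2Q\sqrt{2I_\kappa}$.

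Write $\mathrm{BC}(\mu,\mu')=\sum_\pi\sqrt{\mu(\pi)\mu'(\pi)}$, and recall that $1-\mathrm{BC}\le\TV\le\sqrt{2(1-\mathrm{BC})}$. By the AM--GM inequality,
\[
\mathrm{BC}(\mu_{0,0},\mu_{1,0})+\mathrm{BC}(\mu_{0,1},\mu_{1,1})=\sum_\pi\sqrt{\phi_0\phi_1}\,(\phi_0'+\phi_1')\ge2\,\mathrm{BC}(\mu_{0,0},\mu_{1,1})\ge2-2\ell_\kappa .
\]
Thus $\TV(\mu_{0,0},\mu_{1,0})\le2\sqrt{\ell_\kappa}$. The unplanted law is a mixture of the laws on the staircase, so it is within $\min\{1,\ell_\kappa\}\le\sqrt{\ell_\kappa}$ of $\mu_{0,0}$. The effect is therefore at most $\frac3M\sum_\kappa\E\sqrt{\ell_\kappa}\le3\sqrt{2Q}\,(2B/M)^{1/4}$, which proves the claim.

Steps 1--3 show that, for $1\le s\le N$,
\begin{equation}\label{eq:hyb}
\text{the laws of }(\Xi,\Pi_s)\text{ under }\PP_s\text{ and }\PP_{s+1}\text{ are within }\varepsilon_s+\eta\text{ in total variation.}
\end{equation}

\paragraph{Step 4: $(\mathrm b_s)$ matters only on a short list.}
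Work under $\PP_s$ and condition on $\Xi_{<s}$. Let $\mathcal R_\pi$ be player $X$'s side of the product set of $\pi$, and let $\mu(\pi)$ be the probability that $X\in\mathcal R_\pi$. Let $\tau_\pi(\theta)$ be the total variation distance between the uniform law and the law of $X(s,\theta)$ given $X\in\mathcal R_\pi$.

By Bayes' rule, planting the value $\kappa$ at $\theta$ multiplies the factor of player $X$ by $M\,\PP_s(X(s,\theta)=\kappa\mid X\in\mathcal R_\pi)$. Averaging over the independent uniform key $\kappa_s$ gives $\varepsilon_s=\E_s\,\tau_{\Pi_s}(\theta_s)$. The entries of $X$ are independent, so Pinsker's inequality and superadditivity of relative entropy give
\[
2\sum_\theta\tau_\pi(\theta)^2\le\log\frac1{\mu(\pi)} .
\]

Define $\mathcal L=\{\theta:\tau_{\Pi_s}(\theta)>e^{-k/3}\}$ if $\mu(\Pi_s)\ge e^{-2B}$, and $\mathcal L=\emptyset$ otherwise. The second case has probability at most $2^Be^{-2B}\le e^{-k}$. The list is a function of $(\Xi_{<s},\Pi_s)$, it has at most $Be^{2k/3}$ elements, and
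\begin{equation}\label{eq:list}
\varepsilon_s\le e^{-k/3}+e^{-k}+\PP_s(\theta_s\in\mathcal L).
\end{equation}

\paragraph{Step 5: the list rarely contains $\theta_s$.}
Under $\PP_s$ we can generate $\Pi_s$ from $(\Xi,\Pi_{s-1})$ as follows. Each party independently draws its table from its law given $\Xi$, conditioned on its side of the product set of $\Pi_{s-1}$. The protocol then continues for $pk$ bits. If the conditioning event has probability zero, the party uses a fixed table. In this procedure player $i\in\{0,\dots,p\}$ uses $\Xi_{\ge s}$ only through $Y_{s,i}$, and the other parties do not use it at all.

For $s\ge2$, start the procedure from $(\Xi,\Pi_{s-1})\sim\PP_{s-1}$ instead. By \eqref{eq:hyb}, probabilities change by at most $\varepsilon_{s-1}+\eta$. For $s=1$ no change is needed. Now $\Xi_s$ is independent of $(\Xi_{<s},\Pi_{s-1})$. Conditional on the latter, the procedure is a protocol as in Lemma \ref{lem:one}. Therefore
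\[
\PP_s(\theta_s\in\mathcal L)\le\varepsilon_{s-1}+\eta+Be^{-k/3}+e^{-k}.
\]
Together with \eqref{eq:list}, this gives $\varepsilon_s\le\varepsilon_{s-1}+\eta+4Be^{-k/3}$.

Under $\PP_N$ the output equals $\kappa_N$ with probability at most $1/M$. Applying \eqref{eq:hyb} with $s=N$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:embed}}
Implied constants in this proof may depend on $H$. Call a function \emph{tame} if it and its first two derivatives are $O(1)$.

\paragraph{Building blocks.}
Fix a $C^\infty$ function $\Gamma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. In any dimension let $\Phi(z)=\phi(\|z\|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\Gamma(3-t)$. Put $\sigma=\nabla\Phi$. Then $\sigma$ is tame and $0\preceq\nabla^2\Phi\preceq I$. Also $\sigma(z)=z$ for $\|z\|\le2$, and $2\le\|\sigma(z)\|\le3$ otherwise. So for $\|g\|\le3/2$,
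\begin{equation}\label{eq:pull}
D(z;g):=\nabla_z\big[\Phi(z)-\langle g,\sigma(z)\rangle\big]\quad\text{equals }z-g\text{ if }\|z\|\le2,\text{ and has norm at least }\tfrac12\text{ otherwise.}
\end{equation}

For a scalar $c$, let $V_0(c)=\Phi(c-2)+10$ and $V_1(c)=\Phi(c+1)$. Then $1\le V_0-V_1\le19$. For $q\in[0,1]$,
\begin{equation}\label{eq:flag}
(1-q)V_0'(c)+qV_1'(c)\ \begin{cases}\le-1/2&\text{if }q\le1/8\text{ and }c\le1,\\ \ge1/2&\text{if }q\ge7/8\text{ and }c\ge0.\end{cases}
\end{equation}

Let $\chi(z)=\Gamma(2-\|z\|/r)$, which is $1$ for $\|z\|\le r$ and $0$ for $\|z\|\ge2r$. Its translates to the points of $\cK$, or of $\cK_0$, have disjoint supports. Interpolate the tables by
\begin{align*}
g_s(w)&=\sum_\kappa\chi(w-\kappa)\Big(Z_0(s,\kappa)+\frac1{\sqrt p}\sum_{i=1}^pZ_i(s,\kappa)\Big),& h_s(u)&=\sum_\theta\chi(u-\theta)X(s,\theta),\\
\Psi_s(w)&=\sum_\kappa\chi\big(2(w-\kappa)\big)(U_1-U_2)(s,\kappa),&\iota(w)&=\sum_\kappa\chi(w-\kappa)\,\kappa .
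\end{align*}
The functions $h_s,\Psi_s,\iota$ are tame, and so is $g_s$ on $\mathcal E$. The bump of $\Psi_s$ at $\kappa_s$ has height $1$. Its other bumps have height $0$ or $1/Q$.

\paragraph{Selectors.}
For a vector of \emph{flags} $c\in\R^J$, put $\Sigma_j=\sum_{i\le j}\Gamma(c_i)$ and
\[
a_j(c)=\Gamma(\Sigma_j)-\Gamma(\Sigma_{j-1})\quad(j\in[J]),\qquad a_{J+1}(c)=1-\Gamma(\Sigma_J).
\]
These weights are nonnegative and sum to $1$. Call flag $j$ \emph{open} if $c_j\ge1$ and \emph{closed} if $c_j\le0$. If every flag is open or closed, all weight is on the first open flag, or on $J+1$ if there is none.

\begin{lemma}\label{lem:sel}
If $\beta_1,\dots,\beta_{J+1}$ are uniformly tame and do not depend on $c$, then $\sum_ja_j(c)\beta_j$ is tame, with bounds independent of $J$.
\end{lemma}
\begin{proof}
Derivatives that do not involve $c$ are convex combinations of bounded quantities. For the others it suffices to treat bounded constants $\beta_j$, since mixed derivatives follow by applying that case to directional derivatives of the $\beta_j$. After subtracting a constant, assume $\beta_{J+1}=0$.

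View the sum as a function of the variables $\Gamma(c_i)$. A partial derivative of order $o\in\{1,2\}$ whose largest index is $i$ equals
\[
\beta_i\Gamma^{(o)}(\Sigma_i)+\sum_{i<j\le J}\beta_j\big(\Gamma^{(o)}(\Sigma_j)-\Gamma^{(o)}(\Sigma_{j-1})\big).
\]
This is $O(1)$, since $\Sigma_j$ is nondecreasing and $\Gamma^{(o)}$ has bounded variation. It vanishes if $\Sigma_i\ge1$.

Because $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$, and hence $\sum_{i:\Sigma_i<1}\Gamma'(c_i)^2=O(1)$. By the chain rule the gradient in $c$ is bounded. The Hessian is a bounded diagonal matrix plus a matrix of bounded Frobenius norm.
\end{proof}

\paragraph{The function.}
The variables are a vector $u\in\R^k$ and $H$ levels of $J$ slots each. Slot $j$ of level $\ell$ has a flag $c^\ell_j\in\R$ and a register $w^\ell_j\in\R^{k_0}$. Write each stage in digits as $s=1+\sum_{\ell=1}^H(j_\ell(s)-1)J^{\ell-1}$, with $j_\ell(s)\in[J]$. For $0\le\ell\le H$ put
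\[
A_\ell(s)=\prod_{\ell'>\ell}a_{j_{\ell'}(s)}(c^{\ell'}).
\]
For $s\ge2$ let $w^-_s=w^\ell_{j_\ell(s)-1}$, where $\ell$ is the lowest level with $j_\ell(s)\ge2$. Let $w_1^-$ be the constant $\kappa_0$. Define
\[
q^\ell_j=\sum_sA_\ell(s)\,\Psi_s(w^\ell_j)\in[0,1],
\]
where the sum is over the stages with $j_1(s)=\dots=j_{\ell-1}(s)=J$ and $j_\ell(s)=j$. Set
\begin{align*}
\mathsf{Flag}^\ell&=\sum_{j\in[J]}\big[V_0(c_j^\ell)-q^\ell_j\cdot(V_0-V_1)(c^\ell_j)\big],\\
\mathsf{Relay}&=\Phi(u)-\sum_sA_0(s)\langle g_s(w_s^-),\sigma(u)\rangle,\\
\mathsf{Guide}^1&=\sum_{j\in[J]}\Phi(w^1_j)-\sum_sA_0(s)\big\langle h_s(u),\sigma(w^1_{j_1(s)})\big\rangle,\\
\mathsf{Guide}^\ell&=\sum_{j\in[J]}\Phi(w^\ell_j)-a_{J+1}(c^{\ell-1})\sum_{j\in[J]}a_j(c^\ell)\big\langle\iota(w_J^{\ell-1}),\sigma(w_j^\ell)\big\rangle\qquad(\ell\ge2).
\end{align*}
Informally, a flag closes when its register holds the right key. The relay pulls $u$ to $\theta_s$ once $\kappa_{s-1}$ is stored. The first guide then pulls a register to $\kappa_s$. The other guides carry the last key of a full level one level up.

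Let $\Lambda_0,\Lambda\ge1$ be constants chosen below. Put $\lambda_1=1$ and $\lambda_{\ell+1}=(\Lambda J)^{\ell-1}$ for $\ell\ge1$, and define
\[
F=\Lambda_0\,\mathsf{Relay}+\sum_{\ell=1}^H\big(\lambda_\ell\,\mathsf{Guide}^\ell+\Lambda\lambda_{\ell+1}\,\mathsf{Flag}^\ell\big).
\]
Finally, $\tilde F$ is $F$ written in the coordinates $u$, $\lambda_\ell c^\ell_j$ and $\lambda_\ell w^\ell_j$.

\paragraph{Proof of (i), (ii) and the gap bound.}
$F$ is an affine function of the table entries. Give each player the part that is linear in its table, and give the table-free part to player $0$. This proves (i).

By at most $H$ applications of Lemma \ref{lem:sel}, each player's part of every selector-weighted sum above is tame. On $\mathcal E$ the sums themselves are tame. Players $1,\dots,p$ appear only in $\mathsf{Relay}$, with the factor $p^{-1/2}$. Since every $\lambda_\ell\ge1$, this proves their bound.

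For the other players, $\mathsf{Flag}^\ell$ and $\mathsf{Guide}^\ell$ contribute first and second derivatives of size $O(J)$ before weighting and rescaling. The former involves only levels $\ge\ell$, and for $\ell\ge2$ the latter involves only levels $\ell-1$ and $\ell$. Consecutive $\lambda$'s have ratio at most $\Lambda J$, so the final bounds are $O(J^2)$. If $H=1$, then $\mathsf{Flag}^1$ and $\sum_j\Phi(w_j^1)$ are sums over disjoint blocks of variables. This gives the bounds $O(\sqrt J)$ and $O(1)$.

On $\mathcal E$, the functions $\Phi$ and $\mathsf{Flag}^\ell$ are nonnegative and the remaining sums are bounded. Hence $F(0)-\inf F=O(J\Lambda\lambda_{H+1})=O(N)$.

\paragraph{Stationary points.}
Assume $\mathcal E$ and $Q>8$, and consider a point with $\|\nabla\tilde F\|<r/2$. Then $\|\nabla_uF\|<r/2$, and
\begin{equation}\label{eq:small}
\text{the gradient of $F$ in any flag or register of level $\ell$ has norm less than }\lambda_\ell r/2 .
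\end{equation}

Say that level $\ell$ is \emph{reached} if, at every level $\ell'>\ell$, all flags are open or closed and at least one is open. In that case let $i_{\ell'}$ be the first open slot of level $\ell'$. Level $H$ is always reached. At a reached level, let $s(\ell,j)$ be the stage with digits $(J,\dots,J,j,i_{\ell+1},\dots,i_H)$. Then $q_j^\ell=\Psi_{s(\ell,j)}(w_j^\ell)$.

\emph{Claim 1. At a reached level, each slot is either open with $q^\ell_j<1/8$, or closed with $\|w_j^\ell-\kappa_{s(\ell,j)}\|\le r$.}

Apart from $\mathsf{Flag}^\ell$, a flag or register of level $\ell$ appears only in $\mathsf{Relay}$, in guides of level at most $\ell+1$, and in $\mathsf{Flag}^{\ell'}$ for $\ell'<\ell$. A term of the last kind contributes $O(J\Lambda\lambda_{\ell'+1})=O(\lambda_{\ell'+2})$ to the gradient in that variable. So all these terms together contribute $O(\Lambda_0\lambda_{\ell+1})$, with a constant that does not depend on $\Lambda_0$, $\Lambda$ or $Q$. By \eqref{eq:small}, the gradient of $\mathsf{Flag}^\ell$ in that variable is $O(\Lambda_0/\Lambda)$.

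If $q_j^\ell\in[1/8,7/8]$, then $w_j^\ell$ lies on the slope of the bump at $\kappa_{s(\ell,j)}$. There $\|\nabla\Psi_{s(\ell,j)}\|$ is at least a positive absolute constant. Since $V_0-V_1\ge1$, this is impossible once $\Lambda/\Lambda_0$ is large. For large $\Lambda/\Lambda_0$, \eqref{eq:flag} also shows that the flag is open if $q^\ell_j<1/8$ and closed if $q_j^\ell>7/8$. In the latter case $w_j^\ell$ lies in the support of that bump, which has radius $r$. This proves Claim 1.

\emph{Claim 2. Let $w$ be the register of the first open slot of a reached level $\ell$, and let $s$ be its stage. Then $\nabla_w\mathsf{Guide}^\ell\ne D(w;\kappa_s)$.}

Suppose equality holds, and let $i$ be that slot. Every occurrence of $w$ in $\mathsf{Relay}$ or $\mathsf{Guide}^{\ell+1}$ carries a factor $a_{i+1}(c^\ell)$ or $a_{J+1}(c^\ell)$, and both are zero. Hence
\[
\nabla_wF=\lambda_\ell D(w;\kappa_s)-\Lambda\lambda_{\ell+1}(V_0-V_1)(c_i^\ell)\,\nabla\Psi_s(w).
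\]
If $\|w-\kappa_s\|\le r$, both summands are nonnegative multiples of $w-\kappa_s$. Also $\Psi_s(w)<1/8$ forces $\|w-\kappa_s\|>r/2$. This contradicts \eqref{eq:small}.

If $\|w-\kappa_s\|>r$, then $\|D(w;\kappa_s)\|\ge r$ by \eqref{eq:pull}, while $\|\nabla\Psi_s(w)\|=O(1/Q)$. Take $Q$ to be a sufficiently large multiple of $\Lambda^2J$. The second summand then has norm at most $\lambda_\ell r/2$, which again contradicts \eqref{eq:small}. This proves Claim 2.

\emph{Level $H$ has no open flag.} Suppose it has one, and consider a reached level $\ell<H$. If all its flags were closed, Claim 1 would give $\iota(w_J^\ell)=\kappa_{s(\ell,J)}$. Since $s(\ell,J)=s(\ell+1,i_{\ell+1})$, this would contradict Claim 2 at level $\ell+1$. By downward induction, every level is reached and has a first open slot $i_\ell$.

Let $s$ have digits $(i_1,\dots,i_H)$. Then $A_0(s)=1$, and $A_0$ vanishes on all other stages. If $s\ge2$, then $w_s^-$ is the register of a closed slot whose stage is $s-1$. So in all cases $\|w_s^--\kappa_{s-1}\|\le r$. It follows that $g:=g_s(w_s^-)=Y_{s,0}+y_s$, which on $\mathcal E$ is within $r/2$ of $\theta_s$.

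Now $\nabla_uF=\Lambda_0D(u;g)+\nabla_u\mathsf{Guide}^1$, and the last term is bounded independently of $\Lambda_0,\Lambda,Q$. Choosing $\Lambda_0$ large gives $\|D(u;g)\|\le r/2$. By \eqref{eq:pull}, $\|u-\theta_s\|\le r$, and so $h_s(u)=\kappa_s$. This contradicts Claim 2 at level $1$. The constants are chosen in the order $\Lambda_0,\Lambda,Q$.

By Claim 1, all flags of level $H$ are therefore closed, and $\|w_J^H-\kappa_N\|\le r$. The decoder returns the point of $\cK_0$ nearest to $w_J^H$.\qed

\section{Proofs for Sections \ref{sec:warm} and \ref{sec:algs}}\label{app:inst}
\subsection{Proof of Lemma \ref{lem:bit}}
For any $h$, rotational invariance gives $\E[\|h\|\operatorname{sign}\langle u,h\rangle\,u]=\sqrt{2/\pi}\,h$. Hence $\E[\xi u]=\frac{\sqrt a}{2R}\sqrt{2/\pi}\,\bar h$, so $\E\hat h=\bar h$. The second moment follows from $\E\|u\|^2=d$.

Given $u$, each value of $\xi$ has probability at least $1/4$. Replacing one record changes that probability by at most $\sqrt a/(2m)$. The bit is thus $(2\sqrt a/m,0)$-DP, and Proposition \ref{prop:zcdp} applies.\qed

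\subsection{Proof of Lemma \ref{lem:inst}}
For \alg\textsf{-Bit}, part (a) is Lemma \ref{lem:bit}. Unbiased rounding with mesh $\beta\sqrt{n/d}$ has total variance at most $n\beta^2/4$. An integer $j$ takes $|j|+2$ bits. The message therefore has at most $3d+\|z\|_1\sqrt{d/n}/\beta\le3d+d\|z\|/(\sqrt n\beta)$ bits.

For \alg\textsf{-Comp}, the mean $\bar h$ has sensitivity $2R/m$, so $g$ is $(2ad/m^2)$-zCDP. Its compressions are post-processing. The average of $j$ independent compressions is an $(\omega/j)$-compressor, so $\E\|\hat h\|^2\le2\E\|g\|^2\le4R^2/a$. The cost is $\lceil1+\omega\rceil d/(1+\omega)\le2d$. In the same way, the quantizer has variance at most $\|z\|^2/72$ and cost at most $73d$.\qed

\subsection{Proofs of Corollaries \ref{cor:bit} and \ref{cor:comp}}
Privacy and accuracy follow from Lemma \ref{lem:inst} and Theorems \ref{thm:privacy} and \ref{thm:utility}. The cost is $O(dKS+dKS\,P/\rho)$. If $P\le2\rho$, this is $O(dKS)$. In general, \eqref{eq:budget} gives $dKS\,P/\rho=O(nm^2P)$. This is $O(n)$ for \alg\textsf{-Bit} and $O(nd)$ for \alg\textsf{-Comp}.\qed

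\end{document}
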